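# Optimal Worst-Case Noise Amplification for Phase Retrieval with One Adaptive Mask

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brabec, Trajtenberg-Mills, Daniel and Englund propose to recover any object of $N=n^d$ pixels from its modulus and one diffraction pattern, taken through a mask chosen from that modulus. We determine how stable such a scheme can be, for fixed $d$, exactly known modulus, and $\ell^2$-bounded noise on the oversampled Fourier amplitudes. The best worst-case ratio of relative error to relative noise is $\Theta(\sqrt N)$. The lower bound holds for every mask, reconstruction method and oversampling ratio, already for pure phase objects. Brightening a single pixel attains it. Well-conditioned masks do far worse. For every mask of norm 1 and condition number $\kappa\le cN$, we construct two phase objects at relative distance $\Omega(1/\kappa)$ whose patterns differ by $O(N\exp(-c(N/\kappa)^{1/(3d+2)}))$. Polynomial stability on phase objects therefore requires $\kappa\ge N/\mathrm{polylog}(N)$, while $\kappa\le 2N$ suffices. Over all objects, no finite bound on $\kappa$ suffices.

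## 1. Introduction

### 1.1 Problem Introduction

A camera records the magnitude of a field and loses its phase. A standard way to make the phase recoverable is to place a mask, that is, a diagonal operator $\mathcal D$, in front of the Fourier transform $\mathcal F$. Brabec et al. [1] study *Schwarz objects*, in which one pixel is at least twice as large as the transform of all the others, everywhere on the torus. To reach arbitrary objects they take two measurements:

$$
b=|x|,\qquad y=|\mathcal F\mathcal D x|+\eta,\qquad \mathcal D=\mathcal D[b].\tag{MPR}
$$

The mask is chosen after the first measurement so that $\mathcal Dx$ is a Schwarz object. Here we have written the second measurement as an amplitude and included a noise term $\eta$.

The mask in [1] decays geometrically across the object. It is described there as well-conditioned, although the measurement is acknowledged not to be optimal. On *phase objects*, for which $b=\mathbf 1$, the Schwarz condition forces its condition number to be at least $2^{d(n-1)}$.

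We ask how much better any mask could do. We do not require $\mathcal Dx$ to be a Schwarz object, and we allow unlimited computation. For phase objects, this is the question of which illumination makes the two-intensity problem of Gerchberg and Saxton [2] most stable.

### 1.2 Performance Criteria and Prior Art

Global phase is a symmetry for every mask, so we set

$$
\operatorname{dist}(x,x')=\min_{|\zeta|=1}\|x-\zeta x'\|_2,\qquad 
\Delta(x,x')=\big\||\mathcal F\mathcal Dx|-|\mathcal F\mathcal Dx'|\big\|_2 .
$$

We judge a scheme by three criteria.

**C1: Deterministic Success.** The mask $\mathcal D[b]$ must work for every object of modulus $b$.

**C2: Mask Conditioning.** The ratio $\kappa$ of the largest to the smallest modulus on the diagonal of $\mathcal D$ should be small.

**C3: Noise Amplification.** The following quantity should be small:

$$
L(\mathcal D,b)=\frac{\|\mathcal Db\|_2}{\|b\|_2}\ \sup\left\{\frac{\operatorname{dist}(x,x')}{\Delta(x,x')}:\ |x|=|x'|=b,\ \operatorname{dist}(x,x')>0\right\}.
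$$

We put $L=\infty$ if some such pair has $\Delta=0$. Rescaling the mask does not change $L$.

A lower bound on $L$ applies to every algorithm. Suppose a method always has relative error at most $K\|\eta\|_2/\|\mathcal Db\|_2$. Running it on the midpoint of two noiseless patterns shows that $K\ge L$.

| Mask | Objects covered | $\kappa$ on phase objects | Amplification |
|---|---|---|---|
| Geometric [1] | all | $\ge 2^{d(n-1)}$ | no bound given |
| One bright pixel (this work) | all | $2(N-1)$ | $\le 14\sqrt N$ |
| Any mask (this work) | all phase objects | any | $\ge c\sqrt N$ |
| Any mask (this work) | all phase objects | $\kappa\le cN$ | $\ge cN^{-2}e^{c(N/\kappa)^{1/(3d+2)}}$ |

*Table 1. Deterministic schemes for (MPR).*

Several earlier results establish uniqueness. Beinert and Plonka [3] show that $|x|$ and $|\mathcal Fx|$ determine almost every one-dimensional signal, and they construct exceptions with particular moduli. Chimitt et al. [4] obtain almost sure uniqueness for asymmetric pupils. Fannjiang [5] proves probabilistic uniqueness with a random mask under side constraints, and Hu et al. [6] study reconstruction from one random mask.

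Instability is known for particular measurement systems. Exponential examples are given by Cahill, Casazza and Daubechies [7] for bandlimited functions, and by Barnett et al. [8] for smooth images. Iwen, Merhi and Perlmutter [9] prove polynomial lower bounds for locally supported masks. Peng, Han and Huang [10] prove universal lower bounds on the condition number of intensity measurements, and single out coded diffraction as a case for further study.

In our setting the modulus is revealed first, and an arbitrary mask is then designed for it. A bad pair must therefore be found for *every* amplitude profile, however irregular. We know of no earlier stability bound of this kind.

### 1.3 Paper Organization

Section 2 presents the optimal mask and states the main theorems. Section 3 proves the $\sqrt N$ lower bound, and Section 4 proves the instability of well-conditioned masks. Section 5 shows that the same loss, up to logarithms, occurs under small Gaussian noise.

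### 1.4 Mathematical Notation

As in [1], $j^2=-1$. Objects are complex arrays on $B=\{0,\dots,n-1\}^d$, extended by zero, with $N=n^d$. We assume $n\ge16$ throughout. Moduli, products and quotients of arrays are entrywise, $*$ is convolution on $\mathbb Z^d$, and $1_S$ is the indicator of $S$. The mask is $\mathcal D=\operatorname{diag}(\mu)\ne0$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$.

A capital letter denotes the transform of an array, as in $U(\theta)=\sum_k u_ke^{jk\cdot\theta}$. The operator $\mathcal F$ samples $M^{-1/2}U$ on the uniform grid $\mathbb G$ of $M=m^d$ points, where $m\ge n$. We write $\|\cdot\|_{\mathbb G}$ for the root mean square over this grid, so that

$$\|\mathcal Fu\|_2=\|U\|_{\mathbb G}\le\sup|U|.$$

If $u$ is supported in a cube with at most $m$ points per side, then $\|U\|_{\mathbb G}=\|u\|_2$. With at most $2m$ points per side, aliasing gives $\|U\|_{\mathbb G}\le2^{d/2}\|u\|_2$.

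If two phase objects agree on at least $N/2$ pixels, then

$$
\operatorname{dist}(x,x')\ge\tfrac13\|x-x'\|_2. \tag{1}
$$

Indeed, $\|x-\zeta x'\|_2\ge|1-\zeta|\sqrt{N/2}$, so the triangle inequality gives $\|x-x'\|_2\le(1+\sqrt2)\|x-\zeta x'\|_2$.

## 2. The Limits of Masked Phase Retrieval

### 2.1 Mathematical Motivation

If $r$ and $h$ are real arrays, then $r+jh$ and $r-jh$ have the same modulus. Their Fourier amplitudes also agree wherever $H/R$ is real, and they nearly agree wherever $R$ or $H$ is small. The first mechanism underlies the example in [3, Theorem 3.6]. The second is the usual source of instability [7, 8].

The mask dictates the modulus of $r\pm jh$, but it has no control over the signs of $r$. We choose those signs by discrepancy methods, so that all or part of $R$ nearly cancels around $\theta=0$. The cancellation breaks down only when a few pixels outweigh a large part of the rest. This is why a stable mask must be about as unbalanced as the Schwarz condition demands.

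### 2.2 Algorithm Description

Let $m\ge2n-1$ and $b\neq0$. Let $w$ be the lexicographically first pixel with $b_w>0$, and set

$$
\mu_w=\max\Big\{1,\ \frac2{b_w}\sum_{k\ne w}b_k\Big\},\qquad \mu_k=1\quad(k\ne w). \tag{2}
$$

Then $\mathcal Dx$ is a Schwarz object whenever $|x|=b$.

Let $S$ consist of the differences $k-w$ with $k\in B$ lexicographically after $w$. The sets $S$, $-S$ and $\{0\}$ are disjoint modulo $m$. For a real function on $\mathbb G$, let $\mathcal H$ keep the zero Fourier coefficient, double the coefficients in $S$, and delete the others. Let $P$ be the nearest-point projection of $\mathbb C$ onto the closed sector $|\arg\zeta|\le\pi/6$, and put $g(\zeta)=|P\zeta|-\operatorname{Re}P\zeta$.

**Algorithm 1 (Bright Pixel Reconstruction).**

1. Set $V_0=0$ on $\mathbb G$.
2. For $i=0,\dots,p-1$, set $V_{i+1}=\mathcal H\big(\sqrt M\,y-g(V_i)\big)$.
3. Return $\hat x$, where $\mu_k\hat x_k$ is the Fourier coefficient of $V_p$ at $k-w$.

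For $m=2n$, each iteration costs $O(N\log N)$ operations. The ingredients are classical: a point reference as in holography [11], and one-sided filtering as in the Schwarz transform [1] and the Kramers–Kronig receiver [12]. We analyze the iteration directly and do not use the convergence theorems of [1].

### 2.3 Proof of Optimality

**Theorem 2.1 (Stability of the Bright Pixel Mask).** *Let $m\ge 2n-1$, let $\mathcal D$ be given by (2), and let $\delta=\|\eta\|_2/\|\mathcal Db\|_2$. For every $x$ of modulus $b$, Algorithm 1 satisfies*

$$
\operatorname{dist}(\hat x,x)\le\sqrt{5N}\,\big(6\delta+(3/4)^p\big)\|x\|_2 .
$$

*In particular, $L(\mathcal D,b)\le14\sqrt N$.*

*Proof.* Put $u=\mathcal Dx$ and $V_*=e^{-j\arg u_w}e^{-jw\cdot\theta}U$. The values of $V_*$ lie within $|u_w|/2$ of $|u_w|$, and hence in the sector. Its spectrum lies in $S\cup\{0\}$ and its mean is real. Therefore

$$V_*=\mathcal H\operatorname{Re}V_*=\mathcal H\big(|V_*|-g(V_*)\big).$$

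On real functions $\mathcal H$ has norm at most $\sqrt2$. In the sector, the gradient of $|\zeta|-\operatorname{Re}\zeta$ has length $|\zeta/|\zeta|-1|\le2\sin(\pi/12)$. The sector is convex, so $g$ has this Lipschitz constant on $\mathbb C$. Since $2\sqrt2\sin(\pi/12)=\sqrt3-1<3/4$,

$$
\|V_{i+1}-V_*\|_{\mathbb G}\le\tfrac34\|V_i-V_*\|_{\mathbb G}+\sqrt2\|\eta\|_2 .
$$

Iterating and using $|\mu_k|\ge1$ gives

$$
\operatorname{dist}(\hat x,x)\le\big(6\delta+(3/4)^p\big)\|\mathcal Db\|_2. \tag{3}
$$

Finally, $\|\mathcal Db\|_2^2\le\|b\|_2^2+4\|b\|_1^2\le5N\|b\|_2^2$. Letting $p\to\infty$ gives the bound on $L$. ∎

The next two theorems are our main results. Both hold for every $m\ge n$.

**Theorem 2.2 (Universal Lower Bound).** *Every mask satisfies*

$$
L(\mathcal D,\mathbf 1)\ \ge\ c\sqrt N\,\frac{\|\mu\|_2}{\|\mu\|_\infty}\ \ge\ c\sqrt N .
$$

*Proof.* See Section 3. ∎

**Theorem 2.3 (Instability of Well-Conditioned Masks).** *There are constants $c_0,C_0>0$, depending only on $d$, with the following property. Let $\mathcal D$ have norm 1 and finite condition number $\kappa$, and let $T\ge1$ be an integer. Suppose that at most $c_0N/T^{2d}$ pixels satisfy $|\mu_k|<C_0T^{3d+2}/N$. Then there are phase objects $x^\pm$ such that, with $u^\pm=\mathcal Dx^\pm$,*

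$$
\operatorname{dist}(x^+,x^-)\ge \frac{c\sqrt N}{\kappa},\qquad
\sup_\theta\big||U^+(\theta)|-|U^-(\theta)|\big|\le6Ne^{-T/(520d)} .
$$

*If $\kappa\le N/C_0$, the hypothesis holds with $T=\lfloor (N/(C_0\kappa))^{1/(3d+2)}\rfloor$.*

*Proof.* See Section 4. ∎

**Theorem 2.4 (Optimal Amplification and Conditioning).** *Let $m\ge2n-1$.*

1. *The optimal amplification satisfies $c\sqrt N\le\sup_b\inf_{\mathcal D}L(\mathcal D,b)\le14\sqrt N$.*
2. *If $L(\mathcal D,\mathbf 1)\le K\sqrt N$, then one pixel carries a fraction at least $c/K^2$ of the energy $\|\mu\|_2^2$.*
3. *Fix $A\ge1$, and let the constants depend also on $A$. If $\|\mathcal D\|=1$ and $L(\mathcal D,\mathbf 1)\le N^A$, then more than $cN/(\log N)^{2d}$ pixels satisfy $|\mu_k|<C(\log N)^{3d+2}/N$. In particular,*
$$\kappa\ge cN/(\log N)^{3d+2}.$$
*Conversely, $\kappa=2(N-1)$ suffices for $L(\mathcal D,\mathbf 1)\le14\sqrt N$.*

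*Proof.* Parts 1 and 2 and the converse in part 3 follow from Theorems 2.1 and 2.2.

For the rest of part 3, note that $\|\mu\|_2\ge1$. Changing the phase of the most attenuated pixel and using (1) gives $L\ge\kappa/(3\sqrt N)$. Hence $\kappa\le3N^{A+1/2}$. If the hypothesis of Theorem 2.3 holds for some $T$, then

$$L\ge \frac{c\,e^{T/(520d)}}{\kappa N}\ge c\,N^{-A-3/2}e^{T/(520d)}.$$

For $T=\lceil C\log N\rceil$ with $C$ large, this exceeds $N^A$. The hypothesis therefore fails for that $T$, which is the assertion. ∎

**Remark (the cost of determinism).** The factor $\sqrt N$ comes from criterion C1. Suppose instead that the $\mu_k$ with $k\ne w$ are independent random signs, and that

$$\mu_w=\max\{1,\lambda\|b\|_2/b_w\},\qquad \lambda=4\sqrt{\log(4M/\gamma)}.$$

Fix an object $x$. By Hoeffding's inequality and a union bound, with probability at least $1-\gamma$ we have $|\sum_{k\ne w}\mu_kx_ke^{jk\cdot\theta}|\le\lambda\|b\|_2/2$ on all of $\mathbb G$. Then (3) holds with $\|\mathcal Db\|_2\le\sqrt{1+\lambda^2}\|b\|_2$. For $m=2n$, the amplification at that object is $O(\sqrt{\log(N/\gamma)})$.

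### 2.4 Objects of Large Dynamic Range

The condition number of (2) is unbounded as $b$ varies. This cannot be avoided.

**Theorem 2.5 (No Condition Number Serves All Objects).** *For each $0<\rho\le1/2$ there is a modulus $b$ such that every mask of finite condition number $\kappa$ has*

$$L(\mathcal D,b)\ge\rho^{\,4-n/2}/(5\kappa).$$

*Proof.* We use objects supported on one row, indexed by $0\le k<n$. Put $k_0=\lfloor n/2\rfloor$ and $b_k=\rho^{|k-k_0|}$. Normalize $\|\mathcal D\|=1$, and set $a=|\mu|b$ and $t=\rho/(4\kappa)$.

For real $r$ with $|r|\le a$, define $h_k=t(r_{k-1}+r_{k+1})$ for $0\le k<n$. Then $|h_k|\le2tb_k/\rho\le a_k/2$. Let $s_{k_0+3}=-1$, and let $s_k=1$ otherwise. By Brouwer's theorem, the map $r\mapsto s\sqrt{a^2-h^2}$ has a fixed point. At this point $u^\pm=r\pm jh$ have modulus $a$, and

$$
U^\pm=R\,(1\pm2jt\cos\theta_1)\mp jt\,\big(r_0e^{-j\theta_1}+r_{n-1}e^{jn\theta_1}\big).
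$$

Thus $x^\pm=\mathcal D^{-1}u^\pm$ have modulus $b$ and satisfy $\Delta(x^+,x^-)\le4t\rho^{n/2-1}$.

Write $x_k^+/x_k^-=e^{2j\psi_k}$, where $\sin\psi_k=s_kh_k/a_k$ and $|\psi_k|\le\pi/6$. Choose $k\in\{k_0,k_0+1\}$ with the smaller $a_k$. Since $|r|\ge\sqrt3a/2$, we have $\sin\psi_k\ge\sqrt3t/2$, whereas $\psi_{k_0+3}<0$. Both pixels have modulus at least $\rho^3$, so

$$
\operatorname{dist}(x^+,x^-)\ge\rho^3\sin(\psi_k-\psi_{k_0+3})\ge\sqrt3\,t\rho^3/2 .
$$

The bound follows from $\|\mathcal Db\|_2\ge\|b\|_2/\kappa$. ∎

## 3. Universal Lower Bound by Discrepancy Analysis

We need a standard consequence of the floating-variable method of Beck and Fiala [13].

**Lemma 3.1.** *Let $O$ be finite and let $v^1,v^2,\ldots\in[-1,1]^O$. There is $s\in\{\pm1\}^O$ with $|\langle v^i,s\rangle|\le2i$ for all $i$.*

*Proof.* Start from $s=0$, and call a coordinate free while it lies in $(-1,1)$. If $f\ge1$ coordinates are free, choose a nonzero vector supported on them and orthogonal to $v^1,\dots,v^{f-1}$. Move along it until another coordinate reaches $\pm1$, and repeat. The product $\langle v^i,s\rangle$ stays zero until at most $i$ coordinates are free. Each of these then changes by at most 2. ∎

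*Proof of Theorem 2.2.* Put $a=|\mu|$. If $a$ has a zero entry then $L=\infty$, so assume $a>0$.

Fix a smooth even function $\chi:\mathbb R^d\to[0,1]$ that equals 1 on $[-\frac1{16},\frac1{16}]^d$ and vanishes outside $[-\frac18,\frac18]^d$. Let $\phi_k=\chi(k/n)$. Its transform $\Phi$ is real. Set

$$
I=B\cap[n/2,\,9n/16)^d,\qquad O=B\setminus I,
$$

so that $|I|\ge 32^{-d}N$. We will choose $r=sa$ with signs $s$, and put

$$
h=(r1_I)*\phi,\qquad \varepsilon=(r1_O)*\phi .
$$

Writing $E$ for the transform of $\varepsilon$, we have $H=R\Phi-E$.

*Signs on $O$.* For $\xi\in\mathbb Z^d$, consider the real and imaginary parts of the vector

$$\big(a_ke^{-j\pi\xi\cdot k/(2n)}/\|a\|_\infty\big)_{k\in O}.$$

List them in order of nondecreasing $|\xi|_\infty$. Lemma 3.1 gives signs with

$$
\Big|\sum_{k\in O}r_ke^{-j\pi\xi\cdot k/(2n)}\Big|\le8(2|\xi|_\infty+1)^d\|a\|_\infty\qquad\text{for all }\xi. \tag{4}
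$$

On $[-2,2]^d$ we have a Fourier expansion $\chi(v)=\sum_\xi \hat\chi_\xi e^{j\pi\xi\cdot v/2}$, whose coefficients decay faster than any power. The array $\varepsilon$ is supported in $[-n/8,9n/8]^d$. For $l$ in that cube and $k\in B$, the point $(l-k)/n$ lies in $[-2,2]^d$. Inserting the expansion and using (4) gives

$$
|\varepsilon_l|\le8\|a\|_\infty\sum_\xi|\hat\chi_\xi|(2|\xi|_\infty+1)^d\le C\|a\|_\infty .
$$

The support has at most $2n$ points per side, so

$$
\|E\|_{\mathbb G}\le C\sqrt N\,\|a\|_\infty. \tag{5}
$$

*Signs on $I$.* Take $s=1$ on $I$. The array $h$ is supported in $[3n/8,11n/16]^d$, whose lattice points lie in $B$ and number at most $N/2$. For $k\in I$ we have $h_k=\sum_{l\in I}a_l$. At least half of the pixels of $I$ have $a_k$ at most twice the average of $a$ over $I$. At those pixels, the real array $\psi=h/r$ is at least $|I|/2$. Hence

$$
\|\psi\|_2\ge cN^{3/2}. \tag{6}
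$$

*The perturbation.* For real $t$, let $u_t=re^{jt\psi}$ and $x_t=\mathcal D^{-1}u_t$. Each $x_t$ is a phase object. As $t\to0$ with the mask fixed,

$$
U_t=R+jtH+O(t^2)=R\,(1+jt\Phi)-jtE+O(t^2).
$$

Because $\Phi$ is real, $|1+jt\Phi|=1+O(t^2)$. Together with (1), this gives

$$
\Delta(x_t,x_0)\le|t|\,\|E\|_{\mathbb G}+O(t^2),\qquad
\operatorname{dist}(x_t,x_0)\ge\tfrac13|t|\,\|\psi\|_2-O(t^2).
$$

Let $t\to0$. By (5) and (6), the supremum in the definition of $L$ is at least $cN/\|a\|_\infty$. Multiplying by $\|a\|_2/\sqrt N$ proves the theorem. ∎

## 4. Instability of Well-Conditioned Masks

Theorem 2.3 needs exact cancellation to high order. We sweep across half of the object, fixing signs and passing each rounding error to pixels that are still undecided. This is the principle of $\Sigma\Delta$ quantization, for which Güntürk [14] obtained exponential accuracy. High-order zeros of polynomials with restricted coefficients are studied in [15]. Here every pixel has its own prescribed modulus, and the final error must be removed exactly. We remove it by using complex phases on the other half.

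Let $\mathcal P$ be the real polynomials of degree less than $T$ in each variable, so that $\dim\mathcal P=T^d$. For arrays $f,f'$, write $f\equiv f'$ if $\sum_kf_kq(k)=\sum_kf'_kq(k)$ for all $q\in\mathcal P$. Put

$$
c_0=\frac1{2\cdot512^d},\qquad C_1=520\cdot512^d,\qquad C_0=2C_1,\qquad
\Lambda^2=\frac{2(512T^2)^d}{N},\qquad \tau=\Big\lfloor\frac n{32T^2}\Big\rfloor .
$$

Let $B_s=\{k\in B:k_1\ge s\}$. Given an excluded set $Z\subset B$ and a parity $\nu\in\{0,1\}$, let $\Gamma_s^\nu$ consist of the pixels of $B_s\setminus Z$ whose first coordinate has parity $\nu$.

### 4.1 Transferring Rounding Errors

**Lemma 4.1 (Transfer).** *Suppose that $n\ge64T^2$ and $|Z|\le c_0N/T^{2d}$, and let $0\le s\le\lceil n/2\rceil$ be an integer. There is a linear map $\Pi_s^\nu$, from real arrays on $B_{s-\tau}$ to real arrays on $\Gamma_s^\nu$, such that*

$$
\Pi_s^\nu\varepsilon\equiv\varepsilon,\qquad
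\|\Pi_s^\nu\varepsilon\|_2\le\Lambda\|\varepsilon\|_1,\qquad
\|\Pi_s^\nu\varepsilon\|_\infty\le\Lambda^2\|\varepsilon\|_1 .
$$

*Proof.* First let $q$ be a univariate polynomial of degree less than $T$. Let $Q$ be the maximum of $|q|$ on $[s-\tau,n-1]$, an interval of length $\ell\ge n/4$. Markov's inequality [16] states that $|q'|\le2T^2Q/\ell$ on this interval. Hence $|q|\ge Q/2$ on a subinterval of length $n/(16T^2)$.

At least half of that subinterval lies in $[s,n-1]$, and this part contains at least $n/(128T^2)$ integers of each parity. Consequently

$$
Q^2\le\frac{512T^2}{n}\sum_{s\le k<n,\ k\text{ of parity }\nu}q(k)^2 .
$$

Now take $q\in\mathcal P$. Apply this bound in each variable, using $s=0$ and dropping the parity restriction in all variables but the first. We obtain

$$
\max_{B_{s-\tau}}q^2\le\frac{\Lambda^2}2\sum_{k\in B_s,\ k_1\text{ of parity }\nu}q(k)^2 .
$$

Since $\Lambda^2|Z|\le1$, the terms with $k\in Z$ contribute at most half of the left side. Therefore

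$$
\max_{B_{s-\tau}}|q|\le\Lambda\|q\|_{\ell^2(\Gamma_s^\nu)}. \tag{7}
$$

In particular, $\ell^2(\Gamma_s^\nu)$ defines an inner product on $\mathcal P$. For this inner product, the functional $q\mapsto\sum_k\varepsilon_kq(k)$ has norm at most $\Lambda\|\varepsilon\|_1$. Let $\Pi_s^\nu\varepsilon$ be the restriction to $\Gamma_s^\nu$ of the polynomial that represents it. The first two properties are immediate, and the third follows from (7). ∎

**Lemma 4.2 (Rounding).** *Let $0<a\le1$ on a set $S\subset B$, and let $f$ be real with $|f|\le a$ on $S$. There are real arrays $r,\varepsilon$ on $S$ with $|r|=a$, $\|\varepsilon\|_1\le T^d$ and $f\equiv r+\varepsilon$.*

*Proof.* The real arrays $f'$ on $S$ with $|f'|\le a$ and $f'\equiv f$ form a nonempty polytope, defined with $T^d$ equality constraints. At a vertex, at most $T^d$ coordinates satisfy $|f'_k|<a_k$. Round each of these to the nearer of $\pm a_k$ to obtain $r$, and put $\varepsilon=f'-r$. ∎

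### 4.2 Constructing a Zero of High Order

**Theorem 4.3 (Vanishing Moments with Prescribed Modulus).** *Let $0<a\le1$ on $B$, and put $\beta=C_1T^{3d+2}/N$. Suppose that $Z=\{k:a_k<\beta\}$ has at most $c_0N/T^{2d}$ elements. Then there is a complex array $r$ with $|r|=a$ and $r\equiv0$ that is real on $\{k_1<n/2\}$.*

*Proof.* Some pixel lies outside $Z$, so $\beta\le1$. This gives $n\ge512T^3$, and Lemma 4.1 applies.

Choose integers $0=s_0<\dots<s_J=\lceil n/2\rceil$ with gaps at most $\tau$ and with $J\le64T^2$. Put $W=2(J+1)T^d\le130T^{d+2}$. By the choice of $C_1$,

$$
W\Lambda^2\le\beta/2. \tag{8}
$$

*Step 1: the real half.* We define $r$ on the slabs $S_i=B_{s_{i-1}}\setminus B_{s_i}$ in order. Starting from $f_0=0$, we maintain a real array $f_i$ on $\Gamma_{s_i}^0$ such that

$$
r1_{B\setminus B_{s_i}}+f_i\equiv0,\qquad \|f_i\|_2\le iT^d\Lambda,\qquad \|f_i\|_\infty\le iT^d\Lambda^2. \tag{9}
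$$

Suppose that $f_{i-1}$ has been constructed. It vanishes on $Z$ and is bounded by $\beta$, so $|f_{i-1}|\le a$. Lemma 4.2 defines $r$ on $S_i$ with

$$f_{i-1}1_{S_i}\equiv r1_{S_i}+\varepsilon_i,\qquad\|\varepsilon_i\|_1\le T^d.$$

By Lemma 4.1, the array $f_i=f_{i-1}1_{B_{s_i}}+\Pi_{s_i}^0\varepsilon_i$ satisfies (9).

*Step 2: the complex half.* Put $s=s_J$, drop this subscript from $\Gamma$ and $\Pi$, and let $O=B_s\setminus\Gamma^0$. It remains to choose $r$ on $B_s$ with $r1_{B_s}\equiv f_J$.

Apply Lemma 4.2 to the zero array, separately on $\Gamma^0$ and on $O$. This gives signs $\sigma$ and errors $\varepsilon',\varepsilon''$ on $B_s$ with

$$
\sigma a1_{\Gamma^0}+\varepsilon'\equiv0,\qquad \sigma a1_O+\varepsilon''\equiv0,\qquad \|\varepsilon'\|_1,\ \|\varepsilon''\|_1\le T^d .
$$

Let $\mathcal K$ be the set of pairs $(g_0,g_1)$ of real arrays such that $g_\nu$ is supported on $\Gamma^\nu$ and

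$$\|g_\nu\|_2\le W\Lambda,\qquad\|g_\nu\|_\infty\le W\Lambda^2.$$

This set is compact and convex. By (8), on $\mathcal K$ we may define

$$
\omega(g_\nu)=\sigma\Big(a-\sqrt{a^2-g_\nu^2}\Big).
$$

Since $a\ge\beta$ on the support of $g_\nu$, we have $\|\omega(g_\nu)\|_1\le\|g_\nu\|_2^2/\beta\le W/2$.

Consider the continuous map

$$
(g_0,g_1)\mapsto\Big(f_J+\Pi^0\big(\varepsilon''+\omega(g_1)\big),\ \ \Pi^1\big(\varepsilon'+\omega(g_0)\big)\Big).
$$

Because $JT^d+T^d+W/2=W$, Lemma 4.1 and (9) show that it sends $\mathcal K$ into itself. Brouwer's theorem gives a fixed point. Using that point, define

$$
r=g_0+j\sigma\sqrt{a^2-g_0^2}\ \text{ on }\Gamma^0,\qquad
r=\sigma\sqrt{a^2-g_1^2}+jg_1\ \text{ on }O .
$$

Then $|r|=a$, and

$$
\operatorname{Re}(r1_{B_s})\equiv g_0-\varepsilon''-\omega(g_1)\equiv f_J,\qquad
\operatorname{Im}(r1_{B_s})\equiv g_1-\varepsilon'-\omega(g_0)\equiv0 .
$$

Together with (9), this gives $r\equiv0$. ∎

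### 4.3 Proving the Instability Bound

*Proof of Theorem 2.3.* As in the previous proof, the hypothesis implies $n\ge512T^3$. Put

$$
\Omega=\frac{T}{e^2dn},\qquad \ell=\Big\lceil\frac{64dn}T\Big\rceil,\qquad p=\Big\lfloor\frac T{520d}\Big\rfloor,
$$

so that $p\ell\le n/8$.

*An array $h$ whose transform is concentrated near zero.* Let $v$ be the indicator of $\{0,\dots,\lfloor n/4\rfloor-1\}$, convolved $p$ times with the uniform distribution on $\{0,\dots,\ell-1\}$. Then $0\le v\le1$. The support of $v$ consists of at most $3n/8$ integers, all in $[0,3n/8)$, and $v=1$ on at least $n/16$ of them. Define

$$h_k=\frac1{2\kappa}\prod_{i=1}^dv(k_i).$$

For $\Omega\le|\vartheta|\le\pi$, the transform of the uniform distribution has modulus at most

$$\frac{\pi}{\ell\Omega}\le\frac{\pi e^2}{64}<\frac1e.$$

Hence

$$
|H(\theta)|\le Ne^{-p}\qquad\text{for }\theta\in[-\pi,\pi]^d\text{ with }|\theta|_\infty\ge\Omega. \tag{10}
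$$

*An array $r$ whose transform is small near zero.* Since $h\le|\mu|/2$, the array $a=\sqrt{|\mu|^2-h^2}$ satisfies $|\mu|/2\le a\le1$. Because $C_0=2C_1$, Theorem 4.3 applies to $a$. Let $r$ be the array it provides.

If $|\theta|_\infty\le\Omega$, then $|k\cdot\theta|\le T/e^2$ on $B$. The Taylor polynomial of $k\mapsto e^{jk\cdot\theta}$ of degree $T-1$ has real and imaginary parts in $\mathcal P$, so $r$ annihilates it. The remainder gives

$$
|R(\theta)|\le N\,\frac{(T/e^2)^T}{T!}\le Ne^{-T}\qquad\text{for }|\theta|_\infty\le\Omega. \tag{11}
$$

*The two objects.* Let $u^\pm=r\pm jh$. Since $r$ is real on the support of $h$, we have $|u^\pm|=|\mu|$. Thus $x^\pm=\mathcal D^{-1}u^\pm$ are phase objects. By (10) and (11), at every $\theta$,

$$
\big||R+jH|-|R-jH|\big|\le2\min\{|R|,|H|\}\le2Ne^{-p}\le6Ne^{-T/(520d)} .
$$

The objects agree on at least half of $B$, and $|x^+-x^-|=2h/|\mu|\ge2h$. Inequality (1) therefore gives $\operatorname{dist}(x^+,x^-)\ge4^{-d}\sqrt N/(3\kappa)$.

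Finally, if $T=\lfloor(N/(C_0\kappa))^{1/(3d+2)}\rfloor\ge1$, then $C_0T^{3d+2}/N\le1/\kappa$. No entry of the mask lies below this threshold, so the hypothesis holds. ∎

## 5. Gaussian Noise

The quantity $L$ allows the noise to point in the worst direction. We now show that small random noise causes nearly the same loss.

Normalize $\|\mu\|_2^2=N$, and let $\eta$ have independent centered Gaussian entries of variance $\sigma^2$. Let $\mathcal R(\mathcal D)$ be the infimum, over all estimators, of the supremum of $\mathbb E\operatorname{dist}(\hat x,x)^2$ over phase objects $x$. For comparison, observing the complex field itself at this noise level gives risk $O(N\sigma^2)$.

**Theorem 5.1 (Minimax Risk at Small Noise).** *Fix $A\ge2$, and let $N^{-A}\le\sigma\le N^{-2}$. For every mask and every $m\ge n$,*

$$
\mathcal R(\mathcal D)\ge \frac{c\,N^2\sigma^2}{(\log N)^{8d+4}},
$$

*where $c$ depends only on $d$ and $A$. For $m=2n$, the normalized mask (2) has $\mathcal R(\mathcal D)\le CN^2\sigma^2$.*

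*Proof.* The upper bound follows from Theorem 2.1 and $\mathbb E\|\eta\|_2^2=2^dN\sigma^2$.

For the lower bound we use Assouad's argument [17]. Suppose that $2^K$ phase objects, indexed by $\{0,1\}^K$, have two properties:

- their squared distances are at least $\gamma$ times the Hamming distances;
- $\Delta\le\sigma$ whenever two indices differ in one bit.

Replacing an estimate by the nearest of these objects at most doubles its error. Under the uniform prior, each bit is misidentified with probability at least $\mathbb P(\mathcal N(0,1)>1/2)>1/4$, even if the other bits are revealed. Hence $\mathcal R\ge K\gamma/16$.

Choose $T=\lceil C\log N\rceil$ so that $6N^{3/2}e^{-T/(520d)}\le N^{-A}$. Put $\beta=C_0T^{3d+2}/N$, and call a pixel weak if $|\mu_k|<\beta\|\mu\|_\infty$. Note that $\|\mu\|_\infty\le\sqrt N$.

*Case 1: some $|\mu_k|\le1/N$.* Take two phase objects that differ only at that pixel, by $N\sigma$. Then $\Delta\le\sigma$, and (1) gives $\operatorname{dist}\ge N\sigma/3$. Apply the argument with $K=1$.

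*Case 2: more than $c_0N/T^{2d}$ pixels are weak.* Select $K=\lceil c_0N/T^{2d}\rceil\le N/2$ weak pixels. Let each take one of two unimodular values at distance $\sigma/(\beta\sqrt N)\le1$, and set all other pixels to 1. Changing one bit gives $\Delta\le\sigma$. By (1), we may take $\gamma=\sigma^2/(9\beta^2N)$. Thus $\mathcal R\ge cN^2\sigma^2/T^{8d+4}$.

*Case 3: neither of the above holds.* Then $\kappa\le N^{3/2}$, and Theorem 2.3 applies to $\mathcal D/\|\mu\|_\infty$. It gives two phase objects with $\Delta\le N^{-A}\le\sigma$ and $\operatorname{dist}\ge c/N\ge cN\sigma$. Apply the argument with $K=1$. ∎

## 6. Conclusions

Masking an object into a Schwarz object, as proposed in [1], is an optimal deterministic strategy for (MPR) once the geometric mask is replaced by a single bright pixel. Its worst-case noise amplification is of order $\sqrt N$, and no mask improves on that order. The strategy cannot be made well-conditioned. Polynomial stability on phase objects requires a condition number linear in $N$ up to logarithms, and uniform stability over all objects requires an unbounded one.

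Our lower bounds remain valid when the first measurement is noisy, but our upper bound assumes that it is exact. We have not optimized the constants or the exponent $1/(3d+2)$. It remains open whether the logarithmic factor in the conditioning threshold is needed, and how much a second masked pattern can reduce the worst-case amplification.

## References

1. C. Brabec, S. Trajtenberg-Mills, L. Daniel and D. Englund, *Deterministic fast and stable phase retrieval in multiple dimensions*, arXiv:2407.01350 (2024).
2. R. W. Gerchberg and W. O. Saxton, *A practical algorithm for the determination of phase from image and diffraction plane pictures*, Optik 35 (1972), 237–246.
3. R. Beinert and G. Plonka, *Enforcing uniqueness in one-dimensional phase retrieval by additional signal information in time domain*, arXiv:1604.04493 (2016).
4. N. Chimitt, A. Almuallem, Q. Guo and S. H. Chan, *Wavefront estimation from a single measurement: uniqueness and algorithms*, arXiv:2504.09395 (2025).
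5. A. Fannjiang, *Absolute uniqueness of phase retrieval with random illumination*, Inverse Problems 28 (2012), 075008.
6. Z. Hu, Y. Baek, S. Gigan, M. Unser and J. Dong, *Single-shot coded diffraction phase retrieval*, arXiv:2610.17064 (2026).
7. J. Cahill, P. G. Casazza and I. Daubechies, *Phase retrieval in infinite-dimensional Hilbert spaces*, Trans. Amer. Math. Soc. Ser. B 3 (2016), 63–76.
8. A. Barnett, C. L. Epstein, L. Greengard and J. Magland, *Geometry of the phase retrieval problem*, arXiv:1808.10747 (2018).
9. M. A. Iwen, S. Merhi and M. Perlmutter, *Lower Lipschitz bounds for phase retrieval from locally supported measurements*, arXiv:1806.08262 (2018).
10. H. Peng, D. Han and M. Huang, *The condition number in phase retrieval from intensity measurements*, arXiv:2506.22053 (2025).
11. D. A. Barmherzig, J. Sun, P.-N. Li, T. J. Lane and E. J. Candès, *Holographic phase retrieval and reference design*, Inverse Problems 35 (2019), 094001.
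12. A. Mecozzi, C. Antonelli and M. Shtaif, *Kramers–Kronig coherent receiver*, Optica 3 (2016), 1220–1227.
13. J. Beck and T. Fiala, *"Integer-making" theorems*, Discrete Appl. Math. 3 (1981), 1–8.
14. C. S. Güntürk, *One-bit sigma-delta quantization with exponential accuracy*, Comm. Pure Appl. Math. 56 (2003), 1608–1630.
15. P. Borwein, T. Erdélyi and G. Kós, *Littlewood-type problems on [0,1]*, Proc. London Math. Soc. 79 (1999), 22–46.
16. P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.
17. A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
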